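# Generic Sufficiency of the Maximum Principle with the Adjoint Inclusion for the Value Function in Tame Discounted Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sagara characterized optimality in convex infinite-horizon problems by the maximum principle, the adjoint inclusion for the value function, and the vanishing of the value at infinity. We ask whether convexity is needed. We consider problems with a compact control set, no state constraint, and a discount rate exceeding the Lipschitz constant of the dynamics. The data have bounded continuous derivatives in time and state and are tame (for example, real analytic with a semialgebraic control set). We prove that, after a Baire generic potential $w(t,x)$ is added to the running cost, these conditions are necessary and sufficient at every initial state, without convexity or controllability. For autonomous problems and generic potentials $w(x)$, the same is true for all processes with nonconstant state. Examples show that genericity cannot be dropped, that constant exceptions can persist under perturbation, and that the adjoint equation cannot be weakened to the partial Hamiltonian inclusion.

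**Key Words:** Maximum principle; Infinite horizon; Value function; Adjoint inclusion; Generic potential; O-minimal structure.

**MSC2020:** 49K15, 49L20, 49J52.

## 1 Introduction

The maximum principle and dynamic programming are linked by the adjoint inclusion for the value function:

$$-p(t)\in\partial_xV(t,x(t)).\tag{1.1}$$

Clarke and Vinter [13] established it as a necessary condition with a finite horizon. The infinite horizon was treated by Sagara [21] and by Cannarsa and Frankowska [8]. Sagara [21, Theorem 5.1] also gave a converse. If the Hamiltonian is concave and the value function is convex in the state, then the maximum principle, (1.1) and $V(t,x(t))\to0$ imply optimality.

Without convexity, the known converses use more than (1.1). Cannarsa and Frankowska [7] and Zhou [25] require the pair $(H,-p)$ to be a supergradient of $V$ in time and state jointly; see also Cannarsa, Frankowska and Scarinci [9]. This puts the Hamilton–Jacobi–Bellman (HJB) equality along the candidate among the hypotheses. The inclusion (1.1) does not give that equality, and it is not sufficient in general. A process resting on top of a symmetric hill of the running cost can satisfy it, although moving down either side is cheaper.

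This paper asks whether such failures are accidents. We keep the control system fixed and perturb only the cost, by a potential, as Mañé [19] did for Lagrangian systems. For discounted problems with $C^1$ tame data, a compact control set, a dominating discount rate and no state constraint, the answer is as follows.

- For a generic potential $w(t,x)$, the necessary conditions are sufficient (Theorem 5.1).
- For an autonomous problem and a generic potential $w(x)$, a process that satisfies them is either optimal or has constant state. The second alternative disappears when steady states are countable for a dense set of potentials (Theorem 5.2).

One residual set of potentials serves all initial states. Bang-bang, singular and chattering controls are allowed.

Both results follow from a geometric statement (Theorem 4.1): generically, no extremal travels along a shock of the value function whose strength is bounded below. Generalized characteristics do travel along shocks; see Khanin and Sobolevski [18] and Cannarsa, Cheng, Hong and Wang [6]. The closest genericity result known to us is that of Bressan, Mazzola and Nguyen [5]. They describe the set of initial states with several optimal trajectories, for finite-horizon control-affine problems with a uniformly convex control cost and a generic terminal cost. The question here is how that set meets the nonoptimal extremals, which in our setting need not form a flow.

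The proof has two parts. First, we perturb the potential away from the shock. This moves the shock off any finite-dimensional family of nonconstant arcs and leaves the extremals near it unchanged. The dimension count used here adapts ideas of Alberti, Ambrosio and Cannarsa [1] and Bernard and Contreras [4].

Second, we show in the Appendix that, for almost every polynomial potential of high enough degree, every moving extremal has a piece in one of countably many finite-dimensional families. Stratifications were used to study optimal trajectories by Sussmann [23], and kernels of the symplectic form on strata by Belotto da Silva, Parusiński and Rifford [3]. For singular trajectories of generic, rather than fixed, systems, see Chitour, Jean and Trélat [10].

## 2 Preliminary

Denote by $\bar B_j$ the closed ball of radius $j$ about the origin of $\mathbb R^n$, by $\partial$ the Clarke generalized gradient, and by $\mathscr H^N$ the $N$-dimensional Hausdorff measure. A set is *residual* if it contains a countable intersection of open dense sets.

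Let $\phi(y)=\min_\mu h(y,\mu)$, where $\mu$ ranges over a compact metric space and $h$ and $\nabla_yh$ are continuous. By Clarke [11, Theorem 2.1]:

$$\partial\phi(y)=\operatorname{co}\{\nabla_yh(y,\mu)\mid h(y,\mu)=\phi(y)\}.\tag{2.1}$$

Hence every $\xi\in\partial\phi(y)$ is a supergradient:

$$\phi(y')\le\phi(y)+\langle\xi,y'-y\rangle+o(\|y'-y\|).\tag{2.2}$$

If $y(\cdot)$ is locally Lipschitz, then applying (2.2) on both sides of $t$ gives, for a.e. $t$:

$$\tfrac{d}{dt}\phi(y(t))=\langle\xi,\dot y(t)\rangle\quad\text{for every }\xi\in\partial\phi(y(t)).\tag{2.3}$$

The same statements hold for maxima, with (2.2) reversed.

For o-minimal structures on the real field we refer to van den Dries [15] and van den Dries and Miller [16]. Semialgebraic sets form one such structure, and globally subanalytic sets form another. Sets described by first-order formulas in terms of definable sets are definable. We also use the following facts, valid for a definable set $Z$ of dimension $d$ and any finite $\kappa\ge1$.

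- Outside a definable subset of dimension less than $d$, the set $Z$ is a $d$-dimensional $C^\kappa$ submanifold and a given definable map on $Z$ is $C^\kappa$.
- Closures are definable and have the same dimension. The relative boundary of a definable subset of $Z$ has dimension less than $d$.
- Definable set-valued mappings with nonempty values have definable selections.

We need the following dimension estimate.

**Theorem 2.1.** *Let $\mathscr A$ be a compact metric space with $\mathscr H^N(\mathscr A)=0$, where $N\ge1$ is an integer, and let $\Theta\subset\mathbb R^D$ be open and convex. Let $\Psi:\mathscr A\times\Theta\to\mathbb R$ be concave in $\theta$ and Lipschitz of rank $K$ in $a$. Then, for a.e. $\theta$, the superdifferential $\partial_\theta\Psi(a,\theta)$ has dimension less than $N$ for every $a\in\mathscr A$.*

*Proof.* A convex set of dimension at least $N$ has a projection onto some $N$ coordinates that contains a closed ball with rational center $c$ and rational radius $\delta>0$. Fix the coordinates and the ball. Let $Z$ be the set of $\theta$ for which the projection of $\partial_\theta\Psi(a,\theta)$ contains that ball for some $a$. The function $\Psi$ is continuous, and its superdifferential is locally bounded with closed graph. Thus $Z$ is closed in $\Theta$.

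Suppose that $\theta,\theta'\in Z$ correspond to $a,a'$ and differ only in the chosen coordinates. Then:

$$\Psi(a,\theta')-\Psi(a,\theta)\le\langle c,\theta'-\theta\rangle-\delta\|\theta'-\theta\|.$$

Adding the symmetric inequality gives $\delta\|\theta'-\theta\|\le K\operatorname{dist}(a,a')$. Each $N$-dimensional slice of $Z$ in these coordinates is therefore a Lipschitz image of a subset of $\mathscr A$, and so is null. By Fubini's theorem, $Z$ is null. There are only countably many such sets $Z$. □

## 3 Necessary Condition for Optimality

Fix $r\in\{1,2,\dots,\infty\}$. The space of *potentials* is $\mathscr W=C^r_b(\mathbb R^n)$, the space of $C^r$ functions that are bounded together with each derivative of order at most $r$. It carries the topology of uniform convergence of the functions and these derivatives, which is given by a complete metric.

For $w\in\mathscr W$, consider the problem:

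$$\begin{aligned}\min\ &J_w(y,u(\cdot)):=\int_0^\infty e^{-\rho t}\,[\ell(x(t),u(t))+w(x(t))]\,dt\\ \text{s.t. }&\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\quad\text{a.e. }t\in[0,\infty),\\ &x(0)=y.\end{aligned}\tag{P$_w$}$$

A *process* is a pair $(x(\cdot),u(\cdot))$ that satisfies the constraints for some $y$, with $u(\cdot)$ measurable. Let $v_w(y)$ be the infimum in (P$_w$). The value function is then $V(t,y)=e^{-\rho t}v_w(y)$. A process is *minimizing* if its cost equals $v_w(x(0))$. Time-dependent data are treated in Section 5.1.

### 3.1 Supported Processes

**Hypothesis 3.1.** (i) $U\subset\mathbb R^m$ is nonempty and compact. The functions $f:\mathbb R^n\times U\to\mathbb R^n$ and $\ell:\mathbb R^n\times U\to\mathbb R$ are continuous, and their derivatives $f_x$ and $\ell_x$ exist and are continuous and bounded.

(ii) $k_f:=\sup\|f_x\|<\rho$.

Condition (ii) is the discounted form of the integrability condition in [21, Hypothesis 3.1(iv)]. Arcs grow at an exponential rate less than $\rho$, so all costs are finite. Since $v_w$ is Lipschitz (Section 3.2), the condition $V(t,x(t))\to0$ holds along every process.

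We use the current value $q(t)=e^{\rho t}p(t)$ of the adjoint variable and put:

$$H_P(x,u,q)=\langle q,f(x,u)\rangle-\ell(x,u),\qquad H(x,q)=\max_{u\in U}H_P(x,u,q).$$

**Definition 3.1.** An *extremal* for a $C^1$ function $w$ is a locally absolutely continuous pair $(x(\cdot),q(\cdot))$ on an interval such that:

$$\big(\rho q(t)-\dot q(t)+\nabla w(x(t)),\ \dot x(t)\big)\in\partial H(x(t),q(t))\quad\text{a.e.}\tag{3.1}$$

A process is *supported* if there is a function $q:[0,\infty)\to\mathbb R^n$ such that

(i) $(x(\cdot),q(\cdot))$ is an extremal for $w$;

(ii) $H_P(x(t),u(t),q(t))=H(x(t),q(t))$ a.e.;

(iii) $-q(t)\in\partial v_w(x(t))$ a.e.

By (2.1), condition (i) follows from (ii) and the adjoint equation:

$$\dot q(t)=\rho q(t)-\nabla_xH_P(x(t),u(t),q(t))+\nabla w(x(t))\quad\text{a.e.}\tag{3.2}$$

Thus every process that satisfies the conditions of [21, Theorem 3.1] is supported.

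Define the gap in the HJB equation, and its largest value, by:

$$g_w(y,q)=w(y)-\rho v_w(y)-H(y,q),\qquad d_w(y)=\max_{-q\in\partial v_w(y)}g_w(y,q).$$

We call $y$ a *shock point* if $d_w(y)>0$.

**Theorem 3.1.** *Suppose that Hypothesis 3.1 holds and $w\in\mathscr W$.*

(i) *Every minimizing process is supported by a function $q(\cdot)$ satisfying* (3.2).

(ii) *If a process is supported by $q(\cdot)$, then for every $t\ge0$ we have $-q(t)\in\partial v_w(x(t))$ and:*

$$g_w(x(t),q(t))=\rho\,[J_w(x(0),u(\cdot))-v_w(x(0))].$$

Part (i) is known [8, 21]. Part (ii) is a form of the classical expression of the cost through the Hamiltonian (see Skiba [22] and Michel [20]). Short proofs are given in Section 3.3.

### 3.2 Auxiliary Results

#### 3.2.1 Relaxed Problem

Let $\mathscr R$ be the set of relaxed controls, that is, measurable maps from $[0,\infty)$ to the probability measures on $U$. Give it the weak topology on each bounded interval. It is compact and metrizable, and the ordinary controls are dense in it. The arc $x(\cdot\,;y,\mu)$ and the fundamental matrix $\Phi$ of its linearization depend continuously on $(y,\mu)$, uniformly on bounded intervals (see Warga [24]). The tail $\mu^h=\mu(h+\cdot)$ tends to $\mu$ as $h\downarrow0$. Along a relaxed arc, functions of $u$ are understood to be averaged with respect to $\mu(t)$.

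Since $\|\Phi(t)\|\le e^{k_ft}$, dominated convergence shows that $J_w(y,\mu)$ and

$$\nabla_yJ_w(y,\mu)=\int_0^\infty e^{-\rho t}\Phi(t)^*(\ell_x+\nabla w)\,dt\tag{3.3}$$

are continuous in $(w,y,\mu)$. Hence $v_w=\min_{\mu\in\mathscr R}J_w(\cdot,\mu)$, and $v_w$ is Lipschitz of rank $(\|\ell_x\|_\infty+\|\nabla w\|_\infty)/(\rho-k_f)$.

Let $\mathscr R_w(y)$ be the set of minimizers, and call their arcs *optimal arcs*. By (2.1):

$$\partial v_w(y)=\operatorname{co}\{\nabla_yJ_w(y,\mu)\mid\mu\in\mathscr R_w(y)\}.\tag{3.4}$$

Both $\mathscr R_w(y)$ and $\partial v_w(y)$ have closed graphs in $(w,y)$. Therefore $d_w(y)$ is upper semicontinuous in $(w,y)$, and the compact sets

$$C_j(w)=\{y\in\bar B_j\mid d_w(y)\ge1/j\},\qquad j=1,2,\dots,$$

depend upper semicontinuously on $w$.

The Bellman principle reads:

$$v_w(x(0))\le\int_0^he^{-\rho t}(\ell+w)\,dt+e^{-\rho h}v_w(x(h)).\tag{3.5}$$

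Equality holds along optimal arcs, and tails of minimizers are minimizers. Using constant controls in (3.5), together with (2.2), we obtain:

$$g_w(y,q)\ge0\quad\text{whenever }-q\in\partial v_w(y).\tag{3.6}$$

#### 3.2.2 Optimal Arcs near a Shock Point

The *occupation measure* $\nu_{y,\mu}$ on $\mathbb R^n$ is defined by:

$$\int\varphi\,d\nu_{y,\mu}=\int_0^\infty e^{-\rho t}\varphi(x(t;y,\mu))\,dt.$$

For bounded continuous $\varphi$, this integral is continuous in $(y,\mu)$.

**Lemma 3.1.** *Suppose that Hypothesis 3.1 holds and $y$ is a shock point.*

(i) *For every $\tau>0$, there is a neighborhood of $y$ that no optimal arc, from any initial state, visits at a time $t\ge\tau$.*

(ii) *Let $\mu_0,\dots,\mu_n\in\mathscr R_w(y)$, and let $-q$ be a convex combination of the vectors $\nabla_yJ_w(y,\mu_i)$ with $g_w(y,q)>0$. Then two of the measures $\nu_{y,\mu_i}$ agree on no neighborhood of $y$.*

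*Proof.* (i) Suppose not. Passing to tails, we find optimal arcs with $x_i(\tau)\to y$. Their initial states are bounded by Gronwall's inequality. By compactness, there is an optimal arc with $x(\tau)=y$. Let $-q\in\partial v_w(y)$. By the equality in (3.5) and by (2.2):

$$\int_{\tau-h}^\tau(\ell+w)\,dt+(1-\rho h)v_w(y)+o(h)=v_w(x(\tau-h))\le v_w(y)+\int_{\tau-h}^\tau\langle q,f\rangle\,dt+o(h).$$

Since $\ell-\langle q,f\rangle\ge-H(x(t),q)$, this gives $g_w(y,q)\le0$. Hence $d_w(y)\le0$, a contradiction.

(ii) [Step 1]: We show that the arcs of $\mu_0,\dots,\mu_n$ do not all agree near $t=0$. Suppose that they agree with one arc $x(\cdot)$. For small $h$, since $J_w(y,\mu_i^h)\ge v_w(y)$ and $\mu_i^h\to\mu_i$:

$$v_w(x(h))=J_w(x(h),\mu_i^h)\ge v_w(y)+\langle\nabla_yJ_w(y,\mu_i),x(h)-y\rangle+o(h).$$

Averaging gives $v_w(x(h))\ge v_w(y)-\langle q,x(h)-y\rangle+o(h)$. Substituting this into the equality (3.5) for $\mu_0$ yields:

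$$0\ge\int_0^h(\ell+w-\langle q,f\rangle)\,dt-\rho hv_w(y)+o(h)\ge hg_w(y,q)+o(h),$$

which is impossible.

[Step 2]: It remains to show that two optimal arcs $x(\cdot)$ and $x'(\cdot)$ from $y$ agree near $t=0$ if their occupation measures agree on an open neighborhood $G$ of $y$. By (i), we may assume that no optimal arc visits $G$ at a time $t\ge1$. Let $Q\subset G$ be a closed ball about $y$. Let $T,T'\subset[0,1]$ be the compact sets of times at which the two arcs lie in $Q$.

The arc $x(\cdot)$ is injective on $T$. Indeed, by the equality in (3.5), repeating a loop periodically would produce an optimal arc that returns to $Q$ at arbitrarily large times. The same holds for $x'(\cdot)$ on $T'$. The supports of the two measures meet $Q$ in $x(T)$ and $x'(T')$, so these two sets coincide.

Choose $\delta>0$ with $[0,\delta]\subset T$. The function $\sigma=(x'|_{T'})^{-1}\circ x$ is continuous and injective on $[0,\delta]$, and $\sigma(0)=0$. Hence it is increasing. Evaluating both measures on $x([0,t])$ gives:

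$$\int_0^te^{-\rho s}ds=\int_0^{\sigma(t)}e^{-\rho s}ds.$$

Therefore $\sigma(t)=t$, and the arcs agree on $[0,\delta]$. □

### 3.3 Proof of Theorem 3.1

(i) Put $q(t)=-\nabla_yJ_w(x(t),u^t)$, where $u^t$ is the tail of the control. By (3.3):

$$q(t)=-e^{\rho t}(\Phi(t)^*)^{-1}\int_t^\infty e^{-\rho s}\Phi(s)^*(\ell_x+\nabla w)\,ds.$$

This is the formula of Aseev and Kryazhimskiy [2], and differentiating it gives (3.2). Tails of a minimizer are minimizers, so (3.4) gives $-q(t)\in\partial v_w(x(t))$.

By (2.3) and the equality in (3.5), we have $-\langle q,f\rangle=\rho v_w-\ell-w$ a.e. Thus $H_P=w-\rho v_w\ge H$ by (3.6), which is the maximum condition.

(ii) The inclusion extends to every $t$ because $\partial v_w$ has a closed graph. Applying (2.3) to $H$ and to $v_w$ gives, a.e.:

$$\tfrac{d}{dt}H(x,q)=\langle\rho q+\nabla w(x),\dot x\rangle,\qquad\tfrac{d}{dt}v_w(x)=-\langle q,\dot x\rangle.$$

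Hence $g_w(x(t),q(t))$ is a constant $g$. By the maximum condition:

$$\tfrac{d}{dt}\big[e^{-\rho t}v_w(x(t))\big]=e^{-\rho t}(g-\ell-w).$$

Integration over $[0,\infty)$ completes the proof. □

## 4 Sufficient Conditions for Optimality

### 4.1 Sufficiency Theorem

**Hypothesis 4.1.** The data are *tame*: there is an o-minimal structure on the real field in which the restrictions of $f$ and $\ell$ to $\bar B_j\times U$ are definable for every $j$.

This holds for semialgebraic data. It also holds if $U$ is compact and semialgebraic and $f$ and $\ell$ are real analytic near $\mathbb R^n\times U$. Neither the potentials nor the value functions are assumed to be tame.

**Theorem 4.1.** *Suppose that Hypotheses 3.1 and 4.1 hold. For every $w$ in a residual subset of $\mathscr W$, the following is true. If $(x(\cdot),q(\cdot))$ is an extremal for $w$ on a compact interval and $\inf_td_w(x(t))>0$, then $x(\cdot)$ is constant.*

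By Theorem 3.1(ii), $d_w$ is bounded below by a positive constant along any supported process that is not minimizing. This gives the following sufficiency result.

**Corollary 4.1.** *Under the same hypotheses, for every $w$ in that residual set, every supported process with nonconstant state is minimizing.*

### 4.2 Proof of the Sufficiency Theorem

Call a compact set $\mathscr A\subset C([0,\tau];\mathbb R^n)$ *thin* in either of two cases: it consists of nonconstant arcs and has finite Hausdorff dimension in the sup norm, or it consists of a single constant arc.

**Lemma 4.1.** *Suppose that Hypothesis 3.1 holds. Let $\mathscr A$ be thin, $j\ge1$ and $w\in\mathscr W$. Every neighborhood of $w$ contains a potential $w'$ such that*

(i) *$w'=w$ on a neighborhood of $C_j(w')$;*

(ii) *no arc of $\mathscr A$ lies entirely in $C_j(w')$.*

*Proof.* Choose an integer $N\ge1$ such that $\mathscr H^N(\mathscr A)=0$ and every arc of $\mathscr A$ takes at least $N$ values. For a single constant arc, $N=1$. Let $\{s_i\}$ be dense in $[0,\tau]$. Put $O=\mathbb R^n\setminus C_j(w)$, and let $\{\varphi_k\}\subset C_c^\infty(O)$ be dense in $C_0(O)$ in the sup norm.

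[Step 1]: We claim that there is an integer $D$ with the following property. If $\operatorname{dist}(w',w)<1/D$ and $a\in\mathscr A$ lies in $C_j(w')$, then the vectors

$$\Big(\int\varphi_k\,d(\nu_{y,\mu}-\nu_{y,\mu'})\Big)_{k\le D},\qquad y\in\{a(s_1),\dots,a(s_D)\},\quad\mu,\mu'\in\mathscr R_{w'}(y),\tag{4.1}$$

span a space of dimension at least $N$.

Suppose that this fails for every $D$, at a pair $(w^D,a^D)$. Along a subsequence, $a^D\to a\in\mathscr A$, and $a$ lies in $C_j(w)$. Choose dates $t_1,\dots,t_N$ among the $s_i$ such that the points $y_i=a(t_i)$ are distinct.

By (3.4) and Carathéodory's theorem, the maximum defining $d_{w^D}(a^D(t_i))$ is attained with $-q$ a convex combination of the gradients of $n+1$ minimizers. Pass to a further subsequence along which all these minimizers and weights converge. The limits belong to $\mathscr R_w(y_i)$, and their combination has gap at least $1/j$. By Lemma 3.1(ii), two of them have occupation measures whose difference $\Delta_i$ vanishes on no neighborhood of $y_i$.

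For $i'\ne i$, the measure $\Delta_{i'}$ vanishes near $y_i$. Indeed, its two arcs stay away from $y_i$ for a short time by continuity, and afterwards by Lemma 3.1(i). Hence $\Delta_1,\dots,\Delta_N$ are linearly independent. By Lemma 3.1(i) again, they are concentrated on $O$. Therefore the vectors $(\int\varphi_k\,d\Delta_i)_{k\le D_0}$ are independent for some $D_0$. By continuity, so are the corresponding vectors for $(w^D,a^D)$ when $D$ is large. This contradiction proves the claim.

[Step 2]: For $\theta$ in the open unit ball of $\mathbb R^D$, put:

$$w_\theta=w+\sum_{k=1}^D\theta_k\varphi_k,\qquad\Psi(a,\theta)=\sum_{i=1}^Dv_{w_\theta}(a(s_i)).$$

The function $\Psi$ is Lipschitz in $a$, uniformly in $\theta$. Moreover:

$$J_{w_\theta}(y,\mu)=J_w(y,\mu)+\sum_{k=1}^D\theta_k\int\varphi_k\,d\nu_{y,\mu}.$$

Thus $\theta\mapsto v_{w_\theta}(y)$ is concave, and $(\int\varphi_k\,d\nu_{y,\mu})_{k\le D}$ is a supergradient for every $\mu\in\mathscr R_{w_\theta}(y)$. Consequently, every vector (4.1) with $w'=w_\theta$ is a difference of two elements of $\partial_\theta\Psi(a,\theta)$.

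By Step 1, if $\theta$ is small and $a$ lies in $C_j(w_\theta)$, then $\partial_\theta\Psi(a,\theta)$ has dimension at least $N$. By Theorem 2.1, condition (ii) therefore holds with $w'=w_\theta$ for almost every small $\theta$.

Finally, by upper semicontinuity, $C_j(w_\theta)$ is disjoint from the supports of $\varphi_1,\dots,\varphi_D$ for all small $\theta$. This gives (i). □

*Proof of Theorem 4.1.* [Step 1]: Let $\mathscr B_j$ be the set of $w$ that admit an extremal on some interval $[0,T]$, $T\le j$, with:

$$x([0,T])\subset C_j(w),\qquad\sup_t\|q(t)\|\le j,\qquad\|x(T)-x(0)\|\ge1/j.$$

Every potential that violates the conclusion belongs to some $\mathscr B_j$.

The set $\mathscr B_j$ is closed. Along a convergent sequence of potentials, such extremals are uniformly bounded and uniformly Lipschitz. A uniform limit satisfies (3.1) because $\partial H$ is upper semicontinuous with compact convex values (see Clarke [12, Theorem 3.1.7]). The other conditions pass to the limit because $C_j$ has a closed graph. It therefore suffices to show that $\mathscr B_j$ has empty interior.

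[Step 2]: Suppose that $w$ is an interior point. Take $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ on $\bar B_{j+1}$. Polynomials approximate $w$ on the support of $\chi$, together with any finite number of the derivatives under consideration. Hence there is a polynomial $P$ such that

$$w_0=w+\chi(P-w)$$

is still interior to $\mathscr B_j$. After a small change of its coefficients, $P$ satisfies the conclusion of Theorem A.1 in the Appendix. Thus there are thin sets $\mathscr A_1,\mathscr A_2,\dots$ such that every nonconstant state arc in $\bar B_j$ of an extremal for $w_0$ has a piece belonging, after a time shift, to some $\mathscr A_i$.

[Step 3]: Let $G_0=\mathbb R^n$, and let $\mathscr O_0\subset\mathscr B_j$ be a closed neighborhood of $w_0$. For $i\ge1$, we construct a potential $w_i$, a closed neighborhood $\mathscr O_i\subset\mathscr O_{i-1}$ of $w_i$ with diameter at most $2^{-i}$, and an open set $G_i$ such that

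(a) $w_i=w_0$ on $G_i$;

(b) $C_j(w')\subset G_i$ for every $w'\in\mathscr O_i$;

(c) no arc of $\mathscr A_i$ lies in $C_j(w')$, for any $w'\in\mathscr O_i$.

Apply Lemma 4.1 to $w_{i-1}$ and $\mathscr A_i$. It gives a potential $w_i$ in the interior of $\mathscr O_{i-1}$ that equals $w_{i-1}$ on an open set $G\supset C_j(w_i)$. Put $G_i=G\cap G_{i-1}$. Then (a) holds, and (b) and (c) hold for $w'=w_i$. The last two are open conditions on $w'$, by the upper semicontinuity of $C_j$ and the compactness of $\mathscr A_i$. This allows us to choose $\mathscr O_i$.

[Step 4]: The potentials $w_i$ converge to some $w_\infty\in\bigcap_i\mathscr O_i$. By (a) and (b):

$$\nabla w_\infty=\nabla w_0\quad\text{on }C_j(w_\infty).$$

Since $w_\infty\in\mathscr B_j$, it has an extremal whose state arc is nonconstant and lies in $C_j(w_\infty)$. The potential enters (3.1) only through its gradient along the arc, so this is also an extremal for $w_0$. A piece of its state arc thus belongs to some $\mathscr A_i$, contradicting (c). □

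## 5 Necessary and Sufficient Conditions for Optimality

### 5.1 Nonautonomous Problems

Now let $f$, $\ell$ and $w$ in (P$_w$) depend also on $t\in\mathbb R$. Put $v_w(t,y)=e^{\rho t}V(t,y)$, where $V(t,y)$ is the infimum of the cost over $[t,\infty)$ from the state $y$.

Supported processes are defined as before, with generalized gradients taken at fixed $t$. In particular, condition (iii) of Definition 3.1 becomes $-q(t)\in\partial_xv_w(t,x(t))$ a.e., which is (1.1).

**Hypothesis 5.1.** Hypotheses 3.1(i) and 4.1 hold with the argument $(t,x)$ in place of $x$, and $\sup\|f_x\|<\rho$.

**Theorem 5.1.** *Suppose that Hypothesis 5.1 holds. For every $w$ in a residual subset of $C_b^r(\mathbb R^{1+n})$, a process with any initial state is minimizing if and only if it is supported. The same is true if* (3.1) *is replaced by the adjoint equation* (3.2).

*Proof.* Multiplying the state by a small constant makes $f_t$ small and leaves $\sup\|f_x\|$ unchanged. We may therefore assume that the autonomous system with state $(t,x)$ and dynamics $(1,f)$ satisfies Hypotheses 3.1 and 4.1. Its current value function is $v_w(t,x)$ and its Hamiltonian is $q_0+H(t,x,q)$, where $q_0$ is adjoint to $t$. Take $w$ in the residual set that Theorem 4.1 provides for this system. By (2.1), the partial generalized gradients of $v_w$ and $H$ are the projections of the full ones.

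[Necessity]: Apply Theorem 3.1(i) to the autonomous system and discard $q_0$.

[Sufficiency]: Let the process be supported by $q(\cdot)$. By measurable selection, there is a locally bounded measurable function $\alpha(\cdot)$ such that:

$$(\alpha,\ \rho q-\dot q+w_x,\ \dot x)\in\partial H(t,x,q)\quad\text{a.e.},$$

where $\partial H$ is taken in all variables. Solving $\dot q_0=\rho q_0-\alpha+w_t$ shows that $t\mapsto(t,x(t))$ is the state arc of an extremal of the autonomous system. This arc is constant on no interval.

Along the process, put $\beta(t)=w-\rho v_w-H$, and consider the closed set:

$$T_0=\{t\ge0\mid-(\beta(t),q(t))\in\partial v_w(t,x(t))\}.$$

The inclusion (1.1) extends to every $t$ by closedness of the graph. Hence, for every $t$, there is a number $\beta'$ with $-(\beta',q(t))\in\partial v_w(t,x(t))$. The corresponding gap is $\beta(t)-\beta'$. If $t\notin T_0$, this gap is nonzero, so it is positive by (3.6).

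The complement of $T_0$ is thus covered by the closed sets $\{t\mid d_w(t,x(t))\ge1/j\}$. If it were nonempty, Baire's theorem would give an interval contained in one of them, contradicting Theorem 4.1. Hence $T_0=[0,\infty)$. By (2.3) and the maximum condition:

$$\tfrac{d}{dt}v_w(t,x(t))=-\beta-\langle q,f\rangle=\rho v_w-\ell-w\quad\text{a.e.}$$

Multiplying by $e^{-\rho t}$ and integrating shows that the cost equals $v_w(0,x(0))$. □

### 5.2 Autonomous Problems

We return to the setting of Section 3. Call $y$ a *steady state* of $w$ if there is an extremal for $w$ on $[0,\infty)$ with $x(\cdot)\equiv y$ and $q(\cdot)$ bounded.

**Hypothesis 5.2.** For every $j$, the potentials with at most countably many steady states in $\bar B_j$ are dense in $\mathscr W$.

For example, let $f(x,u)=u$, let $U$ be convex with $0$ in its interior, and let $\ell$ be $C^2$ and strictly convex in $u$. Steady states then solve:

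$$\rho\ell_u(y,0)+\ell_x(y,0)+\nabla w(y)=0.$$

Make $w$ smooth near $\bar B_j$ and add a small linear function there. By Sard's theorem, the solutions are isolated for almost every such function, so the hypothesis holds.

**Theorem 5.2.** *Suppose that Hypotheses 3.1 and 4.1 hold.*

(i) *For every $w$ in a residual subset of $\mathscr W$, a process with nonconstant state is minimizing if and only if it is supported.*

(ii) *If Hypothesis 5.2 also holds, then for every $w$ in a residual subset of $\mathscr W$ this equivalence holds for all processes.*

*Proof.* (i) Combine Theorem 3.1(i) and Corollary 4.1.

(ii) Let $\mathscr B_j'$ be the set of $w$ that have an extremal on $[0,\infty)$ with constant state in $C_j(w)$ and $\sup_t\|q(t)\|\le j$. Suppose that $w$ has a supported process with constant state that is not minimizing. Then $w\in\mathscr B_j'$ for some $j$, by Theorem 3.1(ii) and the Lipschitz continuity of $v_w$.

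The set $\mathscr B_j'$ is closed, by the argument used for $\mathscr B_j$ and diagonalization. If it has interior points, choose one, $w_0$, with at most countably many steady states in $\bar B_j$. Let $\mathscr A_i$ consist of the constant arc at the $i$th steady state. Steps 3 and 4 of the proof of Theorem 4.1 apply to these thin sets. They give a steady state of $w_\infty$ in $C_j(w_\infty)$ that is also a steady state of $w_0$, contradicting (c). Hence each $\mathscr B_j'$ is nowhere dense. □

### 5.3 Counterexamples

In all three examples, $n=1$, $\rho=1$, $f=u$ and $U=[-1,1]$, and the data are semialgebraic.

**Example 5.1 (Genericity is needed).** For a particular potential, sufficiency can fail on a whole interval of initial states. Take $w=0$ and $\ell=a(t)S(x)$, where $S(x)=x^2/(1+x^2)$. Here $a$ is a piecewise polynomial $C^1$ function with $|a|\le1$, equal to $1$ for $t\le10$ and to $-1$ for $t\ge11$.

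Let $y\in[0,1]$. A minimizing process from $y$ exists because every relaxed arc is an ordinary arc with the same cost. Replacing $x$ by $|x|$, we may assume that $x\ge0$. Its adjoint variable

$$p(t)=-\int_t^\infty e^{-s}a(s)S'(x(s))\,ds$$

is nondecreasing on $[0,10]$, and $u=\operatorname{sign}p$ where $p\ne0$.

We have $p(1)\ge0$, since otherwise $x$ would become negative. If $p(2)>0$, then $u=1$ on $[2,10]$ and $1\le x\le5$ on $[3,4]$. This gives the contradiction:

$$p(2)\le-S'(5)(e^{-3}-e^{-4})+e^{-10}<0.$$

Hence $p=0$ on $[1,2]$, and so $x=0$ there.

Now continue from $t=2$ with $x=u=p=0$. Since $V(t,\cdot)$ is even, $0\in\partial_xV(t,0)$, and the new process is supported. It is not minimizing, because leaving the origin after $t=11$ lowers the cost.

**Example 5.2 (Constant exceptions can persist).** Take $\ell=|u|+W(x)$. Here $W\le0$ is an even piecewise polynomial $C^1$ function, equal to $0$ for $|x|\le1$ and to $-10$ for $|x|\ge2$.

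Moving outwards for two units of time shows that $v_0\le1-10e^{-2}<0$ on $[-1,1]$. A process from the origin incurs nonnegative cost until it reaches $\pm1$, which takes at least one unit of time. Therefore $v_0(0)\ge e^{-1}v_0(1)>v_0(\pm1)$.

We have $\|v_w-v_0\|_\infty\le\|w\|_\infty$. Hence, for every $w$ that is small in $C^1_b(\mathbb R)$, the function $v_w-w$ is negative on $[-1,1]$ and attains its maximum there at an interior point $y$. Thus $w'(y)\in\partial v_w(y)$. The process $x\equiv y$, $u\equiv0$ is supported by $q\equiv-w'(y)$, but its cost is $w(y)>v_w(y)$. So Theorem 5.2(ii) is false without Hypothesis 5.2.

**Example 5.3 (The partial Hamiltonian inclusion is too weak).** In the convex case, [21, Theorem 5.1] requires only the partial inclusion:

$$\rho q-\dot q+w_x\in\partial_xH(x,q).\tag{5.1}$$

Theorem 5.1 becomes false if (3.1) is replaced by (5.1).

Take $S(x)=\sqrt{1+x^2}$ and $\ell=S'(x)u-2S(x)$. Integration by parts gives $v_w=\tilde v-S$, where $\tilde v$ is the current value function for the running cost $w-S$. For that running cost, the controls $u\equiv\pm1$ have the costs:

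$$J^\pm(t,y)=\int_0^\infty e^{-s}\,[w(t+s,y\pm s)-S(y\pm s)]\,ds.$$

For $w=0$, the difference $J^+-J^-$ is odd and strictly decreasing in $y$. Moreover, there are $c,\delta>0$ such that $J^+_y\le-c$ for $y\ge-\delta$ and $J^-_y\ge c$ for $y\le\delta$.

For $w$ small in $C^1_b(\mathbb R^2)$, these two inequalities persist with $c/2$. By the implicit function theorem, $J^+-J^-$ has the sign of $\gamma(t)-y$ for a $C^1$ function $\gamma$, with $\gamma$ and $\dot\gamma$ uniformly small. Along any process:

$$\tfrac{d}{dt}J^\pm-J^\pm+w-S=(u\mp1)J^\pm_y.$$

The right-hand side is nonnegative wherever $J^\pm=\min(J^+,J^-)$. Hence $\tilde v=\min(J^+,J^-)$. Along $(\gamma,\dot\gamma)$ the right-hand side is positive, so that process is not minimizing.

Put $q=S'(\gamma)$. Then (1.1) holds, because $0\in[J_y^+,J_y^-]=\partial_x\tilde v(t,\gamma(t))$. Every control maximizes $H_P$, and $\partial_xH=2S'+[-S'',S'']$. Thus (5.1) reads:

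$$|w_x-S'(\gamma)-S''(\gamma)\dot\gamma|\le S''(\gamma),$$

and it holds for all small $w$.

We do not determine exactly which autonomous systems have persistent constant exceptions. Nor do we treat data that are merely Lipschitz in the state, as in [13, 21], or the infinite-dimensional problems of Frankowska and Sagara [17].

## A Properties of the Hamiltonian Inclusion

The inclusion (3.1) can have infinite-dimensional families of state arcs. For example, if $\ell=w=0$, every arc is extremal with $q=0$. The following result shows that, for almost every polynomial potential, each moving extremal obeys one of finitely many differential equations on some subinterval. The successive restriction to submanifolds in its proof is in the spirit of the constraint algorithm of Dirac [14].

**Theorem A.1.** *Suppose that Hypotheses 3.1(i) and 4.1 hold. Fix integers $j\ge1$ and $e\ge2n+1$. For almost every polynomial $P$ of degree at most $e$, there are countably many thin sets $\mathscr A_i\subset C([0,\tau_i];\mathbb R^n)$ with the following property. If $(x(\cdot),q(\cdot))$ is an extremal for $P$ on a compact interval, and $x(\cdot)$ is nonconstant with values in $\bar B_j$, then $x(t_0+\cdot)|_{[0,\tau_i]}\in\mathscr A_i$ for some $t_0$ and $i$.*

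*Proof.* [Step 1]: Write $P_\theta(x)=\sum_{|\alpha|\le e}\theta_\alpha x^\alpha$, with $\theta$ in the coefficient space $\Theta$. Put $\zeta=(x,q,\theta)$, and let $\pi$ be the projection onto the $x$-component. Extremals for $P_\theta$ are the solutions of $\dot\zeta\in\Xi(\zeta)$, where:

$$\Xi(\zeta)=\{(\eta,\ \rho q-\xi+\nabla P_\theta(x),\ 0)\mid(\xi,\eta)\in\partial H(x,q)\}.$$

This mapping is upper semicontinuous with compact convex values. By (2.1) and Carathéodory's theorem, it is definable on $Z_0=\bar B_j\times\mathbb R^n\times\Theta$.

For a submanifold $M$, let $\omega$ be the restriction of $\sum_idq_i\wedge dx_i$ to $M$, and let $\iota$ denote the interior product. Put:

$$\Xi_M(\zeta)=\Xi(\zeta)\cap T_\zeta M,\qquad\mathscr K(\zeta)=\{Y\in T_\zeta M\mid d\theta(Y)=0,\ \iota_Y\omega=0\}.$$

Let $\kappa=2n+5$. There is a finite chain of closed definable sets $Z_0\supset Z_1\supset\cdots$, ending with the empty set, such that each $Z_k\setminus Z_{k+1}$ is a finite disjoint union of $C^\kappa$ submanifolds $M$. These *strata* are open in $Z_k$ and have the following properties.

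(a) $H|_M$ is $C^\kappa$, the projection $\theta|_M$ has constant rank, and $\mathscr K$ has constant dimension.

(b) Either $\pi\,\Xi_M(\zeta)\subset\{0\}$ for every $\zeta\in M$, or there is a $C^{\kappa-1}$ vector field $X$ on $M$ with $X(\zeta)\in\Xi_M(\zeta)$ and $\pi X(\zeta)\ne0$ everywhere. In the second case, call $M$ *moving*.

To obtain $Z_{k+1}$, partition the smooth top-dimensional part of $Z_k$ according to the rank of $\theta$, the dimension of $\mathscr K$, and whether $\pi\,\Xi_M$ contains a nonzero vector. Where it does, choose $X$ definably. Let $Z_{k+1}$ be the closure of the union of the rest of $Z_k$, the relative boundaries of the pieces, and the sets on which $H$ or $X$ fails to be smooth. By the facts listed in Section 2, the dimension drops, so the construction terminates.

If $\theta|_M$ is not a submersion, its image is a null set. We discard these finitely many null sets of parameters.

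[Step 2]: Let $M$ be a moving stratum on which $\theta$ is a submersion. We prove that $\pi\mathscr K=0$ and that the flow of $X$ preserves $\mathscr K$.

Every $(\xi,\eta)\in\partial H$ is a subgradient of $H$, and $H|_M$ is differentiable. Hence $dH=\langle\xi,dx\rangle+\langle\eta,dq\rangle$ on $T_\zeta M$. For every $Y\in\Xi_M(\zeta)$, it follows that:

$$\iota_Y\omega=\rho\langle q,dx\rangle-dH+\sum_\alpha\theta_\alpha\,d(x^\alpha).\tag{A.1}$$

The right-hand side does not depend on $Y$, so:

$$\Xi_M\subset X+\mathscr K.\tag{A.2}$$

By (A.1) and Cartan's formula, the Lie derivative of $\omega$ is:

$$\mathcal L_X\omega=\rho\,\omega+\sum_\alpha d\theta_\alpha\wedge d(x^\alpha).$$

Let $Y_0$ be a $C^{\kappa-1}$ local section of $\mathscr K$, and put $Y_{i+1}=[X,Y_i]$ for $0\le i\le2n$. All these fields annihilate $\theta$. The identity

$$\iota_{[X,Y]}\omega=\mathcal L_X(\iota_Y\omega)-\iota_Y\mathcal L_X\omega$$

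gives by induction:

$$\iota_{Y_i}\omega=\sum_\alpha A_i(x^\alpha)\,d\theta_\alpha,\tag{A.3}$$

where the differential operators $A_i$ on $M$ are defined by:

$$A_0=0,\qquad A_{i+1}=(X-\rho)A_i+Y_i.$$

For $i\ge1$, the operator $A_i$ equals $X^{i-1}Y_0$ plus terms of order less than $i$.

Suppose that $\pi Y_0(\zeta_0)\ne0$ at some point $\zeta_0$. Choose an affine function $l$ of $x$ that vanishes at $\pi\zeta_0$ and satisfies $Xl\ne0$ and $Y_0l\ne0$ at $\zeta_0$. At that point:

$$A_i(l^k)=0\quad\text{for }k>i,\qquad A_i(l^i)=i!\,(Xl)^{i-1}\,Y_0l\ne0.$$

Since $e\ge2n+1$, the functionals $P\mapsto(A_iP)(\zeta_0)$, $1\le i\le2n+1$, are linearly independent on the polynomials of degree at most $e$. The forms $d\theta_\alpha$ are independent on $T_{\zeta_0}M$ because $\theta$ is a submersion. By (A.3), the vectors $Y_1(\zeta_0),\dots,Y_{2n+1}(\zeta_0)$ are then independent. This is impossible, since they lie in $\mathbb R^{2n}\times\{0\}$.

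Therefore $\pi\mathscr K=0$. It follows that $A_1(x^\alpha)=Y_0(x^\alpha)=0$, so $[X,Y_0]$ is a section of $\mathscr K$ by (A.3). Hence the local flow $\psi_s$ of $X$ preserves $\mathscr K$. Also, by (A.2):

$$\pi\,\Xi_M(\zeta)=\{\pi X(\zeta)\},\qquad\pi X(\zeta)\ne0.\tag{A.4}$$

[Step 3]: Let $\theta$ be a parameter that was not discarded, and let $\zeta(t)=(x(t),q(t),\theta)$ be an extremal as in the theorem. It is Lipschitz. Let $E$ be the set of interior times at which $\dot\zeta$ exists, belongs to $\Xi(\zeta)$ and has $\dot x\ne0$. This set has positive measure.

Take the least $k$ for which

$$E_k=\{t\in E\mid\zeta(t)\in Z_k\setminus Z_{k+1}\}$$

has positive measure. Let $t_0$ be a nonisolated point of $E_k$, and let $M$ be the stratum containing $\zeta(t_0)$. Near that point, $Z_k$ coincides with $M$. Thus $\dot\zeta(t_0)\in\Xi_M(\zeta(t_0))$, so $M$ is moving and Step 2 applies to it.

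We claim that $\zeta(t)\in M$ for all $t$ near $t_0$. On the open set $F=\{t\mid\zeta(t)\notin Z_k\}$, the choice of $k$ gives $\dot x=0$ a.e. Hence $x(\cdot)$ is constant on each component of $F$. Since $\dot x(t_0)\ne0$, the point $t_0$ is not an endpoint of a component.

If the claim is false, there are therefore components $(a_i,b_i)$ with $a_i,b_i\to t_0$ and $\zeta(a_i),\zeta(b_i)\in M$. A subsequence of the quotients

$$\frac{\zeta(b_i)-\zeta(a_i)}{b_i-a_i}$$

converges to a vector $Y$ with $\pi Y=0$. This vector is tangent to the $C^1$ submanifold $M$ at $\zeta(t_0)$. It belongs to $\Xi(\zeta(t_0))$ by upper semicontinuity and convexity. This contradicts (A.4) and proves the claim.

[Step 4]: By Step 3 and (A.2), $\dot\zeta-X(\zeta)\in\mathscr K(\zeta)$ a.e. near $t_0$. For $s>t_0$ close to $t_0$, the function $t\mapsto\pi\psi_{s-t}(\zeta(t))$ is Lipschitz on $[t_0,s]$. By Step 2, its derivative is:

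$$\pi\,D\psi_{s-t}\big(\dot\zeta(t)-X(\zeta(t))\big)=0\quad\text{a.e.}$$

Hence $x(s)=\pi\psi_{s-t_0}(\zeta(t_0))$.

Cover each moving stratum by countably many compact subsets $Q$. For every rational $\tau>0$ such that the flow from $Q$ exists on $[0,\tau]$, form the set:

$$\{\,s\mapsto\pi\psi_s(\zeta)\mid\zeta\in Q\,\}\subset C([0,\tau];\mathbb R^n).$$

It is a Lipschitz image of $Q$, and its arcs are nonconstant because $\pi X\ne0$. Thus it is thin. These countably many sets have the required property. □

## References

[1] Alberti, G., L. Ambrosio and P. Cannarsa, (1992). "On the singularities of convex functions", *Manuscripta Mathematica*, vol. 76, pp. 421–435.

[2] Aseev, S. M. and A. V. Kryazhimskiy, (2004). "The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons", *SIAM Journal on Control and Optimization*, vol. 43, pp. 1094–1119.

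[3] Belotto da Silva, A., A. Parusiński and L. Rifford, (2022). "The analytic minimal rank Sard conjecture", arXiv:2208.01392.

[4] Bernard, P. and G. Contreras, (2008). "A generic property of families of Lagrangian systems", *Annals of Mathematics*, vol. 167, pp. 1099–1108.

[5] Bressan, A., M. Mazzola and K. T. Nguyen, (2025). "Generic uniqueness and conjugate points for optimal control problems", arXiv:2501.10572.

[6] Cannarsa, P., W. Cheng, J. Hong and K. Wang, (2024). "Variational construction of singular characteristics and propagation of singularities", arXiv:2409.00961.

[7] Cannarsa, P. and H. Frankowska, (1991). "Some characterizations of optimal trajectories in control theory", *SIAM Journal on Control and Optimization*, vol. 29, pp. 1322–1347.

[8] Cannarsa, P. and H. Frankowska, (2018). "Value function, relaxation, and transversality conditions in infinite horizon optimal control", *Journal of Mathematical Analysis and Applications*, vol. 457, pp. 1188–1217.

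[9] Cannarsa, P., H. Frankowska and T. Scarinci, (2015). "Sensitivity relations for the Mayer problem with differential inclusions", *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 21, pp. 789–814.

[10] Chitour, Y., F. Jean and E. Trélat, (2008). "Singular trajectories of control-affine systems", *SIAM Journal on Control and Optimization*, vol. 47, pp. 1078–1095.

[11] Clarke, F. H., (1975). "Generalized gradients and applications", *Transactions of the American Mathematical Society*, vol. 205, pp. 247–262.

[12] Clarke, F. H., (1983). *Optimization and Nonsmooth Analysis*, New York, John Wiley & Sons.

[13] Clarke, F. H. and R. B. Vinter, (1987). "The relationship between the maximum principle and dynamic programming", *SIAM Journal on Control and Optimization*, vol. 25, pp. 1291–1311.

[14] Dirac, P. A. M., (1950). "Generalized Hamiltonian dynamics", *Canadian Journal of Mathematics*, vol. 2, pp. 129–148.

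[15] van den Dries, L., (1998). *Tame Topology and O-minimal Structures*, Cambridge, Cambridge University Press.

[16] van den Dries, L. and C. Miller, (1996). "Geometric categories and o-minimal structures", *Duke Mathematical Journal*, vol. 84, pp. 497–540.

[17] Frankowska, H. and N. Sagara, (2018). "Value functions and optimality conditions for nonconvex variational problems with an infinite horizon in Banach spaces", arXiv:1801.00400.

[18] Khanin, K. and A. Sobolevski, (2016). "On dynamics of Lagrangian trajectories for Hamilton–Jacobi equations", *Archive for Rational Mechanics and Analysis*, vol. 219, pp. 861–885.

[19] Mañé, R., (1996). "Generic properties and problems of minimizing measures of Lagrangian systems", *Nonlinearity*, vol. 9, pp. 273–310.

[20] Michel, P., (1982). "On the transversality condition in infinite horizon optimal problems", *Econometrica*, vol. 50, pp. 975–985.

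[21] Sagara, N., (2008). "Value functions and transversality conditions for infinite-horizon optimal control problems", Working Paper 143, Institute of Comparative Economic Studies, Hosei University.

[22] Skiba, A. K., (1978). "Optimal growth with a convex-concave production function", *Econometrica*, vol. 46, pp. 527–539.

[23] Sussmann, H. J., (1986). "A weak regularity theorem for real analytic optimal control problems", *Revista Matemática Iberoamericana*, vol. 2, pp. 307–317.

[24] Warga, J., (1972). *Optimal Control of Differential and Functional Equations*, New York, Academic Press.

[25] Zhou, X. Y., (1993). "Verification theorems within the framework of viscosity solutions", *Journal of Mathematical Analysis and Applications*, vol. 177, pp. 208–225.
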